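\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}

\newenvironment{proof}{{\bf Proof:}}{\qquad \hspace*{\fill} $\Box$\medskip}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\JC}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
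\newcommand{\II}{\mathbb{I}}
\newcommand{\hout}{h_{\mathrm{inv,out}}}
\newcommand{\htop}{h_{\mathrm{top}}}
\newcommand{\rinv}{r_{\mathrm{inv}}}

\begin{document}

\title{Affine systems on Lie groups and the entropy of initial manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract. }Formulas for the invariance entropy usually require a set of initial states with positive volume. This paper treats initial sets of any dimension $k$. Consider an affine system on a connected Lie group, a compact target, and an initial set which is a $\CC^k$ image of a compact $k$-manifold. It is shown that the outer invariance entropy is a sum of positive real parts of eigenvalues of the derivation $\DC^*$, with multiplicities determined by the tangent spaces of the initial set. The formula can fail in each class $\CC^r$ with $1\leq r<k$. The method also applies to any smooth control system on a compact manifold. For each fixed control and each smooth initial manifold it gives versions of Ruelle's inequality and of Pesin's formula which need neither an invariant measure nor hyperbolicity.

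\section{Introduction}

The outer invariance entropy $\hout(K,Q)$ of Colonius and Kawan \cite{CK} measures how much information a controller needs in order to keep the trajectories that start in $K$ close to $Q$. For compact $Q$ it was computed for linear systems on $\R^n$ in \cite{CK}, for linear systems on Lie groups in \cite{DS1}, and for affine systems on Lie groups by Da Silva \cite{DS2}. In the last case it is the sum of the positive real parts of the eigenvalues of a derivation $\DC^*$. These results, like those in discrete time \cite{CCS} and those for hyperbolic and partially hyperbolic sets \cite{DSK}, \cite{KDS}, assume that $K$ has positive volume. They do not apply when the initial state satisfies a constraint, when some of its coordinates are known, or when $Q$ is a submanifold of positive codimension. In such cases one has upper bounds by the dimension of $K$ times a largest expansion rate \cite{CK}, \cite{Kaw}, and the results of Colonius and Helmke \cite{CH} on controlled invariant subspaces of linear systems on $\R^n$.

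In this paper we compute the entropy of such initial sets. For an affine system on a connected Lie group, and an admissible pair in which $Q$ is compact and $K$ is a compact $k$-dimensional submanifold of class $\CC^k$, we prove that
\begin{equation}\label{intro1}
\hout(K,Q)=\max_{g\in K}\;\sum_{\lambda>0}\lambda\,\dim\frac{V_g\cap\fg^{\leq\lambda}}{V_g\cap\fg^{<\lambda}},\qquad V_g=(dL_{g^{-1}})_gT_gK.
\end{equation}
Here $\fg^{\leq\lambda}$ is the filtration of the Lie algebra by the real parts of the eigenvalues of $\DC^*$. There is no assumption on the group, on the spectrum or on controllability, and the theorem also covers singular images of manifolds. For $K$ of class $\CC^r$ with $1\leq r<k$, the entropy exceeds the right-hand side by at most the factor $k/r$, and this factor is optimal. For the dilations of a Carnot group, the right-hand side is the number that Gromov \cite[0.6.B]{Gr2} gave for the Hausdorff dimension of a generic submanifold. It is studied under the name of degree in \cite{MV}, \cite{MTV} and \cite{Mag}.

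We then show that tangent spaces govern the entropy of initial manifolds without any group structure. Take a smooth control system on a compact manifold, a control $u$, and a smooth map $\sigma$ from $[0,1]^k$ to the state space. Let $W_{\tau,u}(x)$ be the Gramian, over the time interval $[0,\tau]$, of the derivative of the trajectory with respect to the parameter $x$. Let $B_{\tau,u}(x,\varepsilon)$ be the set of parameters whose trajectories stay $\varepsilon$-close to that of $x$ up to time $\tau$. We prove that, for Lebesgue almost every $x$,
\begin{equation}\label{intro2}
\lim_{\varepsilon\searrow0}\limsup_{\tau\to\infty}\frac1\tau\Bigl|\ln\vol B_{\tau,u}(x,\varepsilon)+\frac12\ln\det\bigl(\Id+W_{\tau,u}(x)\bigr)\Bigr|=0.
\end{equation}
This is a version of Pesin's formula \cite{Pes} for time dependent systems and for Lebesgue measure on an arbitrary initial manifold. The upper bound for the volume is essentially Yomdin's theorem \cite{Yom2}, \cite{Gr1}; see \cite{Bur2} for a related almost everywhere statement. The new part is the lower bound. It follows from a covering estimate which holds at every point and plays the role of Ruelle's inequality \cite{Rue}. The classical bounds of entropy by volume growth, due to Przytycki \cite{Prz} and Newhouse \cite{New} and used in Kozlovski's formula \cite{Koz}, go through invariant measures of an autonomous system and are not tied to a prescribed submanifold. For the invariance entropy of general nonlinear systems our estimate gives only an upper bound, under a robustness assumption.

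Both results rest on one covering inequality. It bounds the number of unit balls needed to cover a cube, in the length metric defined by a family of $1$-forms, in terms of the exterior products of these forms. The forms need not be closed, which is essential on a nonabelian group. For exact polynomial forms, it is a variant of Yomdin's quantitative Sard theorem \cite{Yom1}.

The paper is organized as follows. Section 2 contains the definitions and the facts on semialgebraic sets that we use. In Section 3 the outer invariance entropy of an affine system is reduced to a topological entropy. Section 4 proves the covering inequality. In Section 5 we obtain the upper and lower bounds that give (\ref{intro1}), and we show that the regularity is sharp. Section 6 treats nonlinear systems and proves (\ref{intro2}).

\section{Preliminaries}

In this section we fix the notation. More on invariance entropy can be found in \cite{CK} and \cite{Kaw}. Throughout, $k\geq1$ and $\II=[0,1]^k$. For a real number $r\geq0$, $\CC^r$ has its usual meaning if $r$ is an integer and denotes the H\"older class otherwise. The letter $C$ stands for positive constants that may change from line to line.

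\subsection{Control Systems}

Let $M$ be a connected manifold with a Riemannian distance $\varrho$. We consider systems
\begin{equation}\label{system}
\dot x(t)=f(x(t),u(t)),\qquad u\in\UC,
\end{equation}
where $f$ is smooth and $\UC$ is the set of measurable functions with values in a compact convex neighborhood $\Omega$ of $0\in\R^m$. In all cases treated below the solutions exist for all times. We write $\phi_{t,u}(x)$ for the solution at time $t$ with initial state $x$ and control $u$.

\subsection{Outer Invariance Entropy and Topological Entropy}

A pair $(K,Q)$ of nonempty subsets of $M$ is {\bf admissible} if $K$ is compact and each $x\in K$ has a control $u$ with $\phi_{t,u}(x)\in Q$ for all $t\geq0$. Let $\rinv(\tau,\varepsilon,K,Q)$ be the least number of controls such that each $x\in K$ is kept by one of them in the open $\varepsilon$-neighborhood of $Q$ during $[0,\tau]$. The {\bf outer invariance entropy} is
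$$\hout(K,Q)=\lim_{\varepsilon\searrow0}\limsup_{\tau\to\infty}\frac1\tau\ln\rinv(\tau,\varepsilon,K,Q).$$
For compact $Q$ it does not depend on the metric.

For a pseudometric $d$, a set is $\varepsilon$-separated if any two of its points are at distance $>\varepsilon$. We write $\sep(E,d,\varepsilon)$ for the supremum of the cardinalities of the finite $\varepsilon$-separated subsets of $E$. This number is subadditive in $E$, and $E$ can be covered by that many closed balls of radius $\varepsilon$ centered in $E$. If each point of $E$ is at distance at most $\delta$ from some point of $E'$, then
\begin{equation}\label{near}
\sep(E,d,\varepsilon+2\delta)\leq\sep(E',d,\varepsilon).
\end{equation}
For a control $u$ put $\varrho_{\tau,u}(x,y)=\max_{0\leq t\leq\tau}\varrho(\phi_{t,u}(x),\phi_{t,u}(y))$. The {\bf topological entropy} of a compact set $K$ under $u$ is
$$\htop(K,u)=\lim_{\varepsilon\searrow0}\limsup_{\tau\to\infty}\frac1\tau\ln\sep(K,\varrho_{\tau,u},\varepsilon).$$

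\subsection{Semialgebraic Sets}

A subset of $\R^N$ has {\bf complexity} at most $b$ if it is a Boolean combination of at most $b$ sets $\{P>0\}$, where the $P$ are polynomials of degree at most $b$. In the following standard facts, ``bounded'' means bounded in terms of the dimensions and the complexities of the data, whatever the coefficients of the polynomials are.

\begin{itemize}
\item[(S1)] A set defined by a fixed first order formula from real parameters, polynomials of bounded degree and sets of bounded complexity has bounded complexity. This applies to closures and to tangent bundles of semialgebraic $\CC^1$ submanifolds (Tarski--Seidenberg, see \cite{BCR}).

\item[(S2)] A nonempty semialgebraic set $Y$ is the union of a bounded number of semialgebraic $\CC^1$ submanifolds of bounded complexity and of dimension at most $\dim Y$. Moreover $\dim(\overline Y\setminus Y)<\dim Y$ (see \cite{BCR}, \cite{vdD}).

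\item[(S3)] A semialgebraic set $Y\subset\II$ of dimension $\ell$ meets at most $C\theta^{-\ell}$ closed dyadic cubes of side $\theta\leq1$, with $C$ bounded (see \cite[Chapter 5]{YC}).

\item[(S4)] Fix an integer $q\geq1$. A semialgebraic set $Y\subset[0,1]^N$ of dimension at most $k$ is the union of the images of a bounded number of $\CC^q$ maps $(0,1)^k\to Y$ whose derivatives of orders $1,\ldots,q$ have norm at most $1$. The bound also depends on $q$. This is the Yomdin--Gromov lemma \cite{Gr1}; complete proofs are in \cite{PW} and \cite{Bur1}.
\end{itemize}

\section{Affine Systems}

In this section we recall the form of the solutions of an affine system and define the quantity that appears in our formula. We then show that, when $Q$ is compact, the entropy of an admissible pair depends only on $K$ and on the drift.

\subsection{Affine Systems on Lie Groups}

Let $G$ be a connected Lie group of dimension $n$ and let $\fg=T_eG$. A vector field on $G$ is {\bf linear} if its flow consists of automorphisms. It is {\bf affine} if it can be written as $F=\XC^*+Y$ with $\XC^*$ linear and $Y$ right invariant (see \cite{Jou}). An {\bf affine system} is a system
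\begin{equation}\label{affine}
\dot g(t)=F(g(t))+\sum_{j=1}^mu_j(t)X_j(g(t))
\end{equation}
with $F$ affine and the $X_j$ right invariant. Let $\psi_t$ be the flow of $\XC^*$ and let $\DC^*$ be the derivation with $(d\psi_t)_e=\rme^{t\DC^*}$. Then $\psi_t(\exp X)=\exp(\rme^{t\DC^*}X)$ and
\begin{equation}\label{leibniz}
\XC^*(gh)=(dL_g)_h\XC^*(h)+(dR_h)_g\XC^*(g).
\end{equation}
Differentiating and using (\ref{leibniz}), one finds as in \cite{DS2} that
$$\phi_{t,u}(g)=\phi_{t,u}(e)\,\psi_t(g).$$
Hence, if $\varrho$ is left invariant, the distance
$$\varrho_\tau(g,h):=\varrho_{\tau,u}(g,h)=\max_{0\leq t\leq\tau}\varrho(\psi_t(g),\psi_t(h))$$
is left invariant and independent of $u$. We write $\htop(K)$ for $\htop(K,u)$.

For real $\lambda$ let $\fg_\lambda\subset\fg$ be the sum of the real generalized eigenspaces of $\DC^*$ for the eigenvalues with real part $\lambda$. Put $\fg^{\leq\lambda}=\bigoplus_{\mu\leq\lambda}\fg_\mu$ and $\fg^{<\lambda}=\bigoplus_{\mu<\lambda}\fg_\mu$. Fix a basis $E_1,\ldots,E_n$ with $E_i\in\fg_{\lambda_i}$, and use the left invariant metric that makes it orthonormal. Let $\omega_g=(dL_{g^{-1}})_g$ be the Maurer--Cartan form, with components $\omega_1,\ldots,\omega_n$. It satisfies $\omega\circ d\psi_t=\rme^{t\DC^*}\circ\omega$.

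\begin{definition}
The {\bf unstable degree} of a subspace $V\subset\fg$ is
$$\Lambda(V)=\sum_{\lambda>0}\lambda\,\dim\frac{V\cap\fg^{\leq\lambda}}{V\cap\fg^{<\lambda}}.$$
If $S$ is a finite disjoint union of copies of $\II$ and $\sigma:S\to G$ is of class $\CC^1$, we put
$$\Lambda(\sigma)=\max_{x\in S}\Lambda\bigl(\omega(d\sigma_x(\R^k))\bigr).$$
\end{definition}

The maximum exists because $\Lambda(V)$ takes finitely many values. Every compact $k$-dimensional $\CC^r$ submanifold $K$, possibly with boundary, is a finite union of $\CC^r$ embedded cubes. For such a parametrization $\Lambda(\sigma)$ is the right-hand side of (\ref{intro1}). More generally, every $\CC^r$ image of a compact $k$-manifold has the form $\sigma(S)$ with $\sigma$ of class $\CC^r$.

For $J\subset\{1,\ldots,n\}$ write $\lambda_J^+=\sum_{i\in J}\lambda_i^+$, where $\lambda^+=\max\{\lambda,0\}$.

\begin{lemma}\label{greedy}
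$\Lambda(V)$ is the maximum of $\lambda_J^+$ over the sets $J$ for which the coordinate functions with indices in $J$ are linearly independent on $V$. The maximum is attained at a set $J$ with $\lambda_i>0$ for all $i\in J$.
\end{lemma}

\begin{proof}
The coordinates with $\lambda_i>s$ have rank $c(s)=\dim V-\dim(V\cap\fg^{\leq s})$ on $V$. Hence, for an independent set $J$,
$$\lambda^+_J=\int_0^\infty\#\{i\in J;\ \lambda_i>s\}\,ds\leq\int_0^\infty c(s)\,ds=\Lambda(V).$$
To get equality, go through the coordinates with $\lambda_i>0$ in order of decreasing $\lambda_i$, and keep each one that is independent on $V$ of those already kept.
\end{proof}

\subsection{Reduction to Topological Entropy}

\begin{lemma}\label{poly}
Let $R,\varepsilon>0$ and $B_\tau=\{g\in G;\ \varrho_\tau(g,e)\leq R\}$. There is $C$ such that $\sep(B_\tau,\varrho_\tau,\varepsilon)\leq C\tau^n$ for all $\tau\geq1$.
\end{lemma}

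\begin{proof}
Define $c:G\to\fg$ by $c(g)=\omega(\XC^*(g))$. By (\ref{leibniz}) and the invariance of $\XC^*$ under its own flow,
$$c(gh)=\Ad(h^{-1})c(g)+c(h),\qquad c(\psi_t(g))=\rme^{t\DC^*}c(g).$$
Let $b$ be a bound for $|c(g)|$ and $\|\Ad(g^{\pm1})\|$ on the compact ball $\{\varrho(g,e)\leq R\}$. For $g$ in this ball, the right translations by $g^{\pm1}$ are $b$-Lipschitz.

The set $c(B_\tau)$ lies in the ball of radius $b$ of the norm $|X|_\tau=\max_{0\leq t\leq\tau}|\rme^{t\DC^*}X|$. In any $n$-dimensional normed space, a ball of radius $b$ is covered by at most $(1+4b/\eta)^n$ sets of diameter at most $\eta$. Put $\delta=\varepsilon/(2b^2)$. We can therefore divide $B_\tau$ into at most $C\tau^n$ classes so that, for $g,h$ in the same class,
$$\varrho(g,h)\leq\delta\qquad\mbox{and}\qquad|c(g)-c(h)|_\tau\leq\delta/\tau.$$
For such $g,h$ let $z_t=\psi_t(gh^{-1})$. Then $\varrho(z_0,e)\leq b\delta$. Since $\psi_t(g)=z_t\psi_t(h)$, the speed of the curve $z_t$ on $[0,\tau]$ is
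$$|c(z_t)|=\bigl|\Ad(\psi_t(h))\bigl(c(\psi_t(g))-c(\psi_t(h))\bigr)\bigr|\leq b\delta/\tau.$$
Thus $\varrho(z_t,e)\leq2b\delta$, and $\varrho(\psi_t(g),\psi_t(h))\leq2b^2\delta=\varepsilon$. Each class has $\varrho_\tau$-diameter at most $\varepsilon$, which proves the lemma.
\end{proof}

\begin{proposition}\label{reduction}
If $(K,Q)$ is an admissible pair of (\ref{affine}) and $Q$ is compact, then $\hout(K,Q)=\htop(K)$.
\end{proposition}

\begin{proof}
The inequality $\leq$ is the argument of \cite[Theorem 4.1]{DS2}. Take a maximal $\varepsilon$-separated subset of $K$ and, for each of its points, a control that keeps it in $Q$. These controls show that $\rinv(\tau,2\varepsilon,K,Q)\leq\sep(K,\varrho_\tau,\varepsilon)$.

Conversely, the points that one control keeps in the $\varepsilon$-neighborhood of $Q$ during $[0,\tau]$ form a set of $\varrho_\tau$-diameter at most $R=\operatorname{diam}Q+2\varepsilon$. This set lies in a left translate of $B_\tau$. By Lemma \ref{poly}, $\sep(K,\varrho_\tau,\varepsilon)\leq C\tau^n\,\rinv(\tau,\varepsilon,K,Q)$.
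\end{proof}

\section{A Covering Inequality}

Let $\alpha=(\alpha_1,\ldots,\alpha_n)$ be continuous $1$-forms on $\II$. They define the pseudometric
$$d_\alpha(x,y)=\inf_\zeta\int\max_i|\alpha_i(\dot\zeta(t))|\,dt,$$
where $\zeta$ runs over the piecewise $\CC^1$ paths in $\II$ from $x$ to $y$. It is a continuous function on $\II\times\II$. For $J=\{i_1<\cdots<i_j\}$ put $\alpha_J=\alpha_{i_1}\wedge\cdots\wedge\alpha_{i_j}$, and put $\alpha_\emptyset=1$. The goal of this section is the following result.

\begin{theorem}\label{cover}
Let $A\geq1$.
\begin{itemize}
\item[(a)] Let $1\leq r\leq k$. If $\|\alpha_J\|_{\CC^{r-1}}\leq A$ for all $J\neq\emptyset$, then
$$\sep(\II,d_\alpha,1)\leq CA^{k/r}(1+\ln A)^k,$$
where $C$ depends only on $k$, $n$ and $r$.
\item[(b)] If the $\alpha_i$ have polynomial coefficients of degree at most $D$, then the set $Y=\{x\in\II;\ |\alpha_J(x)|\leq A\mbox{ for all }J\}$ satisfies
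$$\sep(Y,d_\alpha,1)\leq CA(1+\ln A)^k,$$
where $C$ depends only on $k$, $n$ and $D$.
\end{itemize}
\end{theorem}

The proof is by induction on the dimension of a semialgebraic subset of $\II$. Around each point we pass to a scale at which some tangent direction is short for $\alpha$. At that scale the point can be moved, at bounded cost, to a semialgebraic set of smaller dimension.

We need some notation. For an alternating $j$-form $\beta$ on $\R^k$ and a subspace $T$, let $|\beta|_T$ be the Euclidean norm of the restriction of $\beta$ to $T$. Computing in an orthonormal basis adapted to $T$ gives
\begin{equation}\label{alg1}
\sum_{i=1}^k|dx_i\wedge\beta|_T^2=(\dim T-j)\,|\beta|_T^2.
\end{equation}
If $\beta=\beta_1\wedge\cdots\wedge\beta_j$ and $T'=T\cap\ker\beta_1\cap\cdots\cap\ker\beta_j$, then in the same way
\begin{equation}\label{alg2}
|\xi\wedge\beta|_T=|\xi|_{T'}\,|\beta|_T\qquad\mbox{for every covector }\xi.
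\end{equation}

Fix a degree $D$ and put
$$\kappa=\frac1{3k\,2^k},\qquad a=\frac1\kappa+2.$$
For a dyadic cube $\Delta\subset\II$ let $h_\Delta$ be the positive homothety of $\R^k$ that maps $\II$ onto $\Delta$. We say that $\alpha$ is {\bf $A$-approximable} if, for each dyadic cube $\Delta\subset\II$ of side $\theta$ and each $J$, there is a form $P$ with polynomial coefficients of degree at most $D$ such that
$$|h_\Delta^*\alpha_J-P|\leq\max\{A\theta^k,\kappa\}\qquad\mbox{on }\II.$$
In that case $h_\Delta^*\alpha$ is $A\theta^k$-approximable.

\begin{lemma}\label{induction}
Let $A\geq1$ and let $\alpha$ be $A$-approximable. Let $\Sigma\subset\II$ be a semialgebraic $\CC^1$ submanifold of $\R^k$ of dimension $\ell$ and complexity at most $b$. Assume that $|\alpha_J(x)|_{T_x\Sigma}\leq A$ for all $x\in\Sigma$ and all $J$. Then
$$\sep(\Sigma,d_\alpha,4a\ell)\leq CA(1+\ln A)^\ell,$$
where $C$ depends only on $k$, $n$, $D$ and $b$.
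\end{lemma}

\begin{proof}
For $\ell=0$ the set $\Sigma$ has a bounded number of points. Let $\ell\geq1$ and assume the lemma in smaller dimensions, for all $b$.

Let $E\subset\Sigma$ be a finite $4a\ell$-separated set. Since $\Sigma$ is locally closed, $\overline\Sigma\setminus\Sigma$ is closed. For small $\delta>0$, the points of $\Sigma$ at Euclidean distance at least $\delta$ from $\overline\Sigma\setminus\Sigma$ form a compact set $\Sigma_0$ containing $E$. Its complexity is bounded independently of $\delta$.

\medskip
{\it Step 1: choice of the scale.} For $x\in E$ and $\theta\in\{1,\frac12,\frac14,\ldots\}$ put
$$\nu(x,\theta)=\max_{|J|<\ell}\theta^{|J|-\ell}\,|\alpha_J(x)|_{T_x\Sigma}.$$
We have $\nu(x,1)\leq A$ and $\nu(x,\theta/2)\leq2^k\nu(x,\theta)$. The term $J=\emptyset$ gives $\nu(x,\theta)\geq\theta^{-\ell}$. So there is a largest $\theta=\theta(x)$ with $\nu(x,\theta)\geq3kA$, and it satisfies
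\begin{equation}\label{scale}
3kA\leq\nu(x,\theta)\leq A/\kappa,\qquad\mbox{hence}\qquad A\theta^\ell\geq\kappa.
\end{equation}
In particular $\theta(x)$ takes at most $C(1+\ln A)$ values.

Fix one of these values $\theta$ and a dyadic cube $\Delta\subset\II$ of side $\theta$. Put $E_\Delta=\{x\in E\cap\Delta;\ \theta(x)=\theta\}$ and $A'=A\theta^\ell$. By (S3), at most $C\theta^{-\ell}$ cubes of side $\theta$ meet $\Sigma$. It is therefore enough to prove that
\begin{equation}\label{goal}
\#E_\Delta\leq CA'(1+\ln A)^{\ell-1}.
\end{equation}

\medskip
{\it Step 2: semialgebraic pieces.} Put $\alpha'=h_\Delta^*\alpha$, $\Sigma'=h_\Delta^{-1}(\Sigma)$ and $T_y=T_y\Sigma'$. Since $A\theta^k\leq A'$ and $\kappa\leq A'$, the family $\alpha'$ is $A'$-approximable and there are polynomial forms $P_J$ of degree at most $D$ with $|\alpha'_J-P_J|\leq A'$ on $\II$.

Let $y\in h_\Delta^{-1}(E_\Delta)$. Then $|\alpha'_J(y)|_{T_y}\leq A'/\kappa$ for every $J$. This follows from (\ref{scale}) if $|J|<\ell$ and from the hypothesis if $|J|=\ell$, and it is trivial if $|J|>\ell$. Also by (\ref{scale}), some $J$ with $|J|<\ell$ has $|\alpha'_J(y)|_{T_y}\geq3kA'$. By (\ref{alg1}), some $i$ then has $|dx_i\wedge\alpha'_J(y)|_{T_y}\geq3A'$. Therefore $y$ belongs to one of the sets
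\begin{align*}
Z_{i,J}=\bigl\{y\in\II\cap h_\Delta^{-1}(\Sigma_0);\ &|dx_i\wedge P_J(y)|_{T_y}\geq2A'\ \mbox{ and}\\
&|P_{J'}(y)|_{T_y}\leq(a-1)A'\mbox{ for all }J'\bigr\}.
\end{align*}
There are at most $k2^n$ such sets. They are compact, and by (S1) they have bounded complexity. Fix one of them, $Z=Z_{i,J}$. At every $y\in Z$,
\begin{equation}\label{onZ}
|dx_i\wedge\alpha'_J(y)|_{T_y}\geq A'\qquad\mbox{and}\qquad|\alpha'_{J'}(y)|_{T_y}\leq aA'\ \mbox{ for all }J'.
\end{equation}
Let $\partial Z=Z\cap\overline{\Sigma'\setminus Z}$ be the boundary of $Z$ relative to $\Sigma'$.

\medskip
{\it Step 3: moving to the boundary.} We claim that each $z\in Z$ is at $d_{\alpha'}$-distance at most $2a$ from a point of $\partial Z$.

First let $y\in Z$ be arbitrary, and let $T'\subset T_y$ be the common kernel of the $\alpha'_l(y)$ with $l\in J$. By (\ref{alg2}) and (\ref{onZ}), we have $|dx_i|_{T'}>0$ and $|\alpha'_l(y)|_{T'}\leq a|dx_i|_{T'}$ for all $l=1,\ldots,n$. Taking the unit vector of $T'$ that maximizes $dx_i$, we obtain $v\in T_y$ with
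\begin{equation}\label{cheap}
v_i>0\qquad\mbox{and}\qquad\max_l|\alpha'_l(y)(v)|\leq av_i.
\end{equation}

Now we argue as in Ekeland's variational principle \cite{Eke}. Let $y$ be a maximum point, on the compact set $Z$, of the function
$$y\mapsto2ay_i-d_{\alpha'}(z,y).$$
Comparison with its value at $z$ gives $d_{\alpha'}(z,y)\leq2a(y_i-z_i)\leq2a$. Suppose that $y\notin\partial Z$. Then there is a $\CC^1$ curve in $Z$ that starts at $y$ with the velocity $v$ of (\ref{cheap}). Along it, in time $t>0$, the function increases by at least $2av_it-av_it-o(t)$. This contradicts maximality and proves the claim.

\medskip
{\it Step 4: induction.} By (S1) and (S2), $\partial Z$ is a union of a bounded number of $\CC^1$ submanifolds of bounded complexity and of dimension less than $\ell$. They lie in $Z\subset\Sigma'$, so their tangent spaces are subspaces of the $T_y$. By (\ref{onZ}), the induction hypothesis applies to each of them with the forms $\alpha'$ and the constant $aA'$, which lies in $[1,aA]$. Together with Step 3 and (\ref{near}), this gives
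$$\sep(Z,d_{\alpha'},4a\ell)\leq\sep(\partial Z,d_{\alpha'},4a(\ell-1))\leq CA'(1+\ln A)^{\ell-1}.$$
Finally $d_\alpha(h_\Delta(y),h_\Delta(y'))\leq d_{\alpha'}(y,y')$, so $h_\Delta^{-1}(E_\Delta)$ is $4a\ell$-separated for $d_{\alpha'}$. Summing over the sets $Z_{i,J}$ proves (\ref{goal}).
\end{proof}

{\bf Proof of Theorem \ref{cover}:} Put $R=4ak$. Replacing $\alpha$ by $R\alpha$ multiplies $d_\alpha$ by $R$ and each nonzero $\alpha_J$ by at most $R^k$. So it suffices to bound $R$-separated sets.

(a) Let $J\neq\emptyset$ and let $\Delta$ be a dyadic cube of side $\theta$. By Taylor's formula, $\alpha_J$ differs on $\Delta$ by at most $CA\theta^{r-1}$ from a polynomial form of degree at most $k$. Pulling back by $h_\Delta$ multiplies the error by $\theta^{|J|}\leq\theta$. Since $k/r\geq1$,
$$CA\theta^r\leq\max\bigl\{\kappa,\ \kappa\,(CA\theta^r/\kappa)^{k/r}\bigr\}.$$
Thus $\alpha$ is $C'A^{k/r}$-approximable for some constant $C'\geq1$. We apply Lemma \ref{induction} to $\Sigma=(0,1)^k$. By continuity of $d_\alpha$, the same bound holds for $\II$.

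(b) The $\alpha_J$ are polynomial of degree at most $kD$, so $\alpha$ is $A$-approximable for that degree. We decompose $Y$ by (S2) and apply Lemma \ref{induction} to each piece. \hspace*{\fill}$\Box$

\section{Upper and Lower Bounds}

We return to the affine system (\ref{affine}). In this section $S$ is a finite disjoint union of copies of $\II$, the map $\sigma:S\to G$ is of class $\CC^r$ with $r\geq1$, and $K=\sigma(S)$. We do not assume that $\sigma$ is injective or has constant rank.

\subsection{Upper Bound}

\begin{proposition}\label{upper}
For every $\varepsilon>0$ there is $C$ such that, for all $\tau\geq1$,
$$\sep(K,\varrho_\tau,\varepsilon)\leq C\tau^C\,\rme^{\max\{1,\,k/r\}\Lambda(\sigma)\tau}.$$
\end{proposition}

\begin{proof}
We may assume that $S=\II$ and $r\leq k$. By the Jordan form there is $C_0$ such that
$$\Bigl|\rme^{t\DC^*}\sum_ix_iE_i\Bigr|\leq C_0\tau^n\max_i\rme^{\lambda_i^+\tau}|x_i|\qquad\mbox{for }0\leq t\leq\tau,\ \tau\geq1.$$
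Define
$$\alpha_i=\varepsilon^{-1}C_0\tau^n\,\rme^{\lambda_i^+\tau}\,\sigma^*\omega_i.$$
If $\zeta$ is a path in $\II$ and $t\in[0,\tau]$, the speed of $\psi_t\circ\sigma\circ\zeta$ is $|\rme^{t\DC^*}\sigma^*\omega(\dot\zeta)|\leq\varepsilon\max_i|\alpha_i(\dot\zeta)|$. Hence $\varrho_\tau(\sigma(x),\sigma(y))\leq\varepsilon\,d_\alpha(x,y)$, and so $\sep(K,\varrho_\tau,\varepsilon)\leq\sep(\II,d_\alpha,1)$.

The exterior products are
$$\alpha_J=(\varepsilon^{-1}C_0\tau^n)^{|J|}\,\rme^{\lambda_J^+\tau}\,\sigma^*\omega_J.$$
The forms $\sigma^*\omega_J$ are of class $\CC^{r-1}$ and do not depend on $\tau$. By Lemma \ref{greedy} they vanish identically when $\lambda_J^+>\Lambda(\sigma)$. So Theorem \ref{cover}(a) applies with $A=C\tau^{nk}\rme^{\Lambda(\sigma)\tau}$ and gives the result.
\end{proof}

\subsection{Lower Bound}

\begin{proposition}\label{lower}
There are $\varepsilon,c>0$ such that, for all $\tau\geq1$,
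$$\sep(K,\varrho_\tau,\varepsilon)\geq c\,\tau^{-n^2}\rme^{\Lambda(\sigma)\tau}.$$
\end{proposition}

\begin{proof}
We may assume that $\Lambda(\sigma)>0$. By Lemma \ref{greedy} there is a set $J$, with $\lambda_i>0$ for $i\in J$ and $\lambda_J^+=\Lambda(\sigma)$, such that $\sigma^*\omega_J\neq0$ at some point $x_0$. By continuity we can take $x_0$ in the interior of $S$. Choose an affine subspace through $x_0$, of dimension $|J|$, to which $\sigma^*\omega_J(x_0)$ has nonzero restriction. Let $B$ be a small closed ball around $x_0$ in this subspace.

Let $U\subset\fg$ be an open ball around $0$ such that $\exp$ is a diffeomorphism on a neighborhood of $\overline U$, and let $\log$ be its inverse. Let $\pi_J:\fg\to\R^J$ be the coordinate projection. For $x,y\in B$ put
$$\Phi_x(y)=\pi_J\log\bigl(\sigma(x)^{-1}\sigma(y)\bigr).$$
The derivative $(d\Phi_x)_y$ is continuous in $(x,y)$ and is invertible at $(x_0,x_0)$. So, if $B$ is small, all the maps $\Phi_x$ are injective and their Jacobians are bounded below by one positive constant.

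Take $\varepsilon$ such that the closed $\varepsilon$-ball around $e$ lies in $\exp U$. Suppose that $\varrho_\tau(\sigma(x),\sigma(y))\leq\varepsilon$, and let $X=\log(\sigma(x)^{-1}\sigma(y))\in U$. Then $\exp(\rme^{t\DC^*}X)\in\exp U$ for $t\in[0,\tau]$. Thus the curve $\rme^{t\DC^*}X$ cannot reach the boundary of $U$, and $X\in\rme^{-\tau\DC^*}U$. It follows that the $i$-th coordinate of $X$ is at most $C\tau^n\rme^{-\lambda_i\tau}$ in absolute value. Changing variables by $\Phi_x$ we obtain
$$\vol\{y\in B;\ \varrho_\tau(\sigma(x),\sigma(y))\leq\varepsilon\}\leq C\tau^{n^2}\rme^{-\Lambda(\sigma)\tau},$$
where $\vol$ is the $|J|$-dimensional Lebesgue measure. Since $B$ is covered by $\sep(\sigma(B),\varrho_\tau,\varepsilon)$ sets of this form, the result follows.
\end{proof}

We can now state the main result on affine systems.

\begin{theorem}\label{main}
Let $(K,Q)$ be an admissible pair of the affine system (\ref{affine}) with $Q$ compact. Assume that $K=\sigma(S)$, where $S$ is a finite disjoint union of $k$-dimensional cubes and $\sigma$ is of class $\CC^r$, $r\geq1$. Then
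$$\Lambda(\sigma)\leq\hout(K,Q)\leq\max\{1,k/r\}\,\Lambda(\sigma).$$
In particular, if $\sigma$ is of class $\CC^k$, then
$$\hout(K,Q)=\Lambda(\sigma).$$
\end{theorem}

\begin{proof}
This follows from Propositions \ref{reduction}, \ref{upper} and \ref{lower}.
\end{proof}

\begin{remark}
If $K$ is a smooth compact domain, then $\Lambda(\sigma)=\Lambda(\fg)=\sum_i\lambda_i^+$, which is the value found in \cite{DS2}. Taking $K=Q$, the theorem gives the entropy of every compact controlled invariant $k$-dimensional submanifold of class $\CC^k$. It also applies to every compact subanalytic set $K$, since such a set is an analytic image of a compact analytic manifold \cite[Theorem 0.1]{BM}. In all these cases the entropy is one of the finitely many numbers $\lambda_J^+$.
\end{remark}

\begin{remark}
The possible values depend on the Lie bracket and not only on the spectrum. Let $\DC^*=\operatorname{diag}(\mu_1,\mu_2,\mu_1+\mu_2)$ with $0<\mu_1\leq\mu_2$. On $\R^3$, a disk in the plane spanned by $E_1$ and $E_2$ has entropy $\mu_1+\mu_2$. On the Heisenberg group, where $[E_1,E_2]=E_3$, no $\CC^2$ surface is everywhere tangent to $\ker\omega_3$. There, every compact $\CC^2$ surface has entropy $2\mu_1+\mu_2$ or $\mu_1+2\mu_2$.
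\end{remark}

\begin{remark}
Let $G$ be a Carnot group and let $\psi_t$ be the dilation by $\rme^t$. Then $\varrho_\tau(g,h)=\varrho(\psi_\tau(g),\psi_\tau(h))$. So a $\varrho_\tau$-ball of fixed radius lies between two Carnot--Carath\'eodory balls whose radii are constant multiples of $\rme^{-\tau}$. Propositions \ref{upper} and \ref{lower} then show that, for $\sigma$ of class $\CC^k$, the Carnot--Carath\'eodory box dimension of $\sigma(S)$ exists and equals Gromov's degree $\Lambda(\sigma)$.
\end{remark}

\subsection{Sharpness of the Regularity}

The next result shows that the factor $k/r$ cannot be lowered. The construction follows the idea of Kaufman's singular map \cite{Kau}.

\begin{theorem}\label{sharp}
Let $1\leq r<k$ and $1<s<k/r$. There are a linear system on $\R^{2k}$ and a $\CC^r$ embedding $\sigma$ of a $k$-dimensional cube, with image $K$, such that $(K,K)$ is admissible, $\Lambda(\sigma)=1$ and $\hout(K,K)=s$.
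\end{theorem}

\begin{proof}
Divide $B=[-1,1]^k$ into $N=b^k$ equal cubes, with centers $c_1,\ldots,c_N$. Put $\eta=1/(2b)$ and $\mu=N^{-1/s}$. Since $k/s>r$, we can choose the integer $b\geq2$ so large that $\mu<\eta^r$. Let $h_i(x)=c_i+\eta x$. Let $\chi_i:\R^k\to[0,1]$ be smooth, supported in the interior of the $i$-th cube, and equal to $1$ near $h_i(B)$. For a word $w=i_1\cdots i_l$ put $h_w=h_{i_1}\circ\cdots\circ h_{i_l}$. Define
$$\Phi_0=\sum_i\chi_ic_i,\qquad\Phi_l=\sum_{|w|=l}\Phi_0\circ h_w^{-1},\qquad\Phi=\sum_{l\geq0}\mu^l\Phi_l.$$
The terms of $\Phi_l$ have disjoint supports, so $\|\Phi_l\|_{\CC^j}\leq C_j\eta^{-lj}$ for integers $j$. By interpolation, $\|\Phi_l\|_{\CC^r}\leq C\eta^{-lr}$. Hence $\Phi$ is of class $\CC^r$.

Each $d\Phi_l$ has rank at most one. If $(d\Phi_l)_x\neq0$, then $x$ lies in a cube $h_w(B)$ with $|w|=l$ and in no such cube with $|w|=l+1$. This happens for at most one $l$, so $d\Phi$ has rank at most one everywhere.

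Let $Y=\Phi(B)$. We have $\Phi(h_i(x))=c_i+\mu\Phi(x)$ for $x\in B$, and $\Phi=\Phi_0$ outside the cubes $h_i(B)$. Therefore
$$\bigcup_i(c_i+\mu Y)\ \subset\ Y\ \subset\ \bigcup_i[0,c_i]\cup\bigcup_i(c_i+\mu Y).$$
By the first inclusion, $Y$ contains the self-similar set of the maps $y\mapsto c_i+\mu y$. Its pieces are disjoint because $\mu<\eta$, so its dimension is $s$. By the second inclusion, iterated $l$ times, $Y$ is covered by $N^l$ sets of diameter at most $C\mu^l$ together with, for each $j<l$, $N^{j+1}$ segments of length at most $C\mu^j$. Since $N\mu>1$, all of these are covered by $CN^l$ balls of radius $\mu^l$. Thus $Y$ has box dimension $s$.

Consider the system $\dot x=u$, $\dot y=y+v$ on $\R^k\times\R^k$, with a large cube as control range, and let $\sigma(x)=(x,\Phi(x))$ for $x\in B$. Each point of $K$ is an equilibrium for a constant control, so $(K,K)$ is admissible. The unstable degree of the tangent space at $\sigma(x)$ is the rank of $d\Phi_x$, so $\Lambda(\sigma)=1$. Finally, $\varrho_\tau$ is comparable to $|x-x'|+\rme^\tau|y-y'|$. Hence $\htop(K)$ is the box dimension of $Y$, and Proposition \ref{reduction} concludes the proof.
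\end{proof}

\section{Nonlinear Systems}

In this section (\ref{system}) is any smooth control system such that either $M$ is compact without boundary, or $M=\R^n$ and each derivative $D_x^jf$, $j\geq1$, is bounded on $\R^n\times\Omega$. Let $\sigma:\II\to M$ be of class $\CC^\infty$ and let $K=\sigma(\II)$. For a control $u$ write $\sigma_t=\phi_{t,u}\circ\sigma$, and define
$$W_{\tau,u}(x)=\int_0^\tau(d\sigma_t)_x^\top(d\sigma_t)_x\,dt,\qquad\JC_{\tau,u}(x)=\det\bigl(\Id+W_{\tau,u}(x)\bigr)^{1/2}.$$
We pull $\varrho_{\tau,u}$ back to $\II$ by $\sigma$ and denote its closed balls by $B_{\tau,u}(x,\varepsilon)\subset\II$.

\begin{theorem}\label{nonlinear}
For every $\gamma>0$ there is $\varepsilon_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there is $C$ such that, for all $u\in\UC$ and $\tau\geq1$:
\begin{itemize}
\item[(i)] for every $A\geq1$, the set $\{x\in\II;\ \JC_{\tau,u}(x)\leq A\}$ is covered by at most $CA\rme^{\gamma\tau}$ sets of $\varrho_{\tau,u}$-diameter at most $\varepsilon$;
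\item[(ii)] for every $x\in\II$, $\displaystyle\int_{B_{\tau,u}(x,\varepsilon)}\JC_{\tau,u}(y)\,dy\leq C\rme^{\gamma\tau}$.
\end{itemize}
\end{theorem}

Part (ii) is a form of Yomdin's theorem \cite{Yom2}, \cite{Gr1}, and we include its proof because it comes from the same construction. For part (i) we use Yomdin's reparametrization scheme and label the charts by the size of a Jacobian, in the spirit of \cite{Bur2}. Theorem \ref{cover} bounds the number of charts with a given label, and a determinant inequality bounds the product of the labels along a trajectory.

If $M$ is compact, we embed it in some $\R^n$ and extend $f$ with compact support in $x$. A change of metric alters distances and $\JC_{\tau,u}$ only by bounded factors. So we may work in $\R^n$. Let $L\geq1$ be a bound for $\|D_xf\|$. Then $\|d\phi_{t,u}\|\leq\rme^{L|t|}$, and each higher derivative of $\phi_{t,u}$ is bounded uniformly in $u$ when $t$ is bounded.

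\subsection{Reparametrizations}

Fix an integer $q\geq2$, a time $T\geq1$ and a scale $\rho\in(0,1]$. Let $\|\cdot\|_q$ be the largest of the supremum norms of the derivatives of orders $1,\ldots,q$. We require $\rho$ to be so small that
\begin{equation}\label{rho}
\|z\mapsto\rho^{-1}\phi_{T,u}(\rho z)\|_q\leq\rme^{LT}\qquad\mbox{for all }u\in\UC.
\end{equation}
This is possible because the $j$-th derivative carries the factor $\rho^{j-1}$. For a control $u$ and an integer $p\geq0$ put
$$g_p=\rho^{-1}\sigma_{pT},\qquad\Gamma_p(x)=\Id+\sum_{j=0}^p(dg_j)_x^\top(dg_j)_x.$$
A {\bf $p$-chart} is a $\CC^q$ map $h:(0,1)^k\to\II$, not necessarily injective, such that
$$\|g_p\circ h\|_q\leq1\qquad\mbox{and}\qquad(dh)_y^\top\,\Gamma_p(h(y))\,(dh)_y\leq\Id\quad\mbox{for all }y.$$
This notion depends only on the restriction of $u$ to $[0,pT]$.

To {\bf subdivide} a map on $(0,1)^k$ by a factor $\theta\leq1$ means to cover $(0,1)^k$ by at most $C\theta^{-k}$ open subcubes of side $\theta$, and to compose the map with the homotheties onto these subcubes. This multiplies the derivatives of order $j$ by $\theta^j$, and it takes $p$-charts to $p$-charts. Subdividing a smooth surjection $(0,1)^k\to\II$ with bounded derivatives, we cover $\II$ by the images of finitely many $0$-charts, independently of $u$.

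\begin{lemma}\label{step}
There is $C_1$, depending only on $k$, $n$ and $q$, such that the following holds for every $p$-chart $h$, with $g=g_{p+1}\circ h$.
\begin{itemize}
\item[(a)] For every closed unit ball $B\subset\R^n$, the set $h(g^{-1}(B))$ is covered by the images of at most $C_1\rme^{kLT/q}$ $(p+1)$-charts.
\item[(b)] For every $A\geq1$, the image under $h$ of the set $\{\det(\Id+dg^\top dg)^{1/2}\leq A\}$ is covered by the images of at most $C_1\rme^{kLT/q}A(1+\ln A)^k$ $(p+1)$-charts.
\end{itemize}
The images of the new charts are contained in the image of $h$.
\end{lemma}

\begin{proof}
In this proof the constants depend only on $k$, $n$ and $q$. The map $g$ is the composition of $g_p\circ h$ with a map as in (\ref{rho}), for a shifted control. Hence
\begin{equation}\label{dg}
\|dg\|\leq\rme^{LT}\qquad\mbox{and}\qquad\|g\|_q\leq C\rme^{LT}.
\end{equation}
After subdividing $h$ into at most $C\rme^{kLT/q}$ pieces, the $q$-th derivative of $g$ has norm at most $1$. Subdivision does not increase the determinant in (b). So it suffices to prove (a) and (b) for one piece, without the factor $\rme^{kLT/q}$.

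Let $P$ be the Taylor polynomial of $g$ of degree $q-1$ at the center of the cube. Then $g-P$ and its derivatives up to order $q$ are bounded by $C$. Let $B'\subset\R^n$ be a ball of radius at most $C$. We apply (S4), after a translation and a bounded dilation, to the graph of $P$ over $(0,1)^k\cap P^{-1}(B')$. This covers $(0,1)^k\cap P^{-1}(B')$ by the images of at most $C$ maps $\eta:(0,1)^k\to(0,1)^k$ with $\|\eta\|_q\leq C$ and $\|P\circ\eta\|_q\leq C$. It follows that $\|g\circ\eta\|_q\leq C$, and that
$$d(h\circ\eta)^\top\,\Gamma_{p+1}\,d(h\circ\eta)\leq d\eta^\top d\eta+d(g\circ\eta)^\top d(g\circ\eta)\leq C\,\Id.$$
A further subdivision by a constant factor turns the maps $h\circ\eta$ into $(p+1)$-charts. Thus $h(P^{-1}(B'))$ is covered by the images of at most $C$ such charts. This proves (a).

Now consider the set where $\det(\Id+dg^\top dg)^{1/2}\leq A$. By the Cauchy--Binet formula, all minors of $dg$ are at most $A$ in absolute value there. Since $dP-dg$ is bounded, all minors of $dP$ are at most $CA$ there. We apply Theorem \ref{cover}(b) to the forms $\alpha_i=dP_i$. As $|P(y)-P(y')|\leq\sqrt n\,d_\alpha(y,y')$, the polynomial $P$ maps our set into at most $CA(1+\ln A)^k$ balls of radius $\sqrt n$. Treating each ball as above proves (b).
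\end{proof}

{\bf Proof of Theorem \ref{nonlinear}:} Choose $q$ with $kL/q\leq\gamma/2$. Put $a_*=\lceil k\log_2(2\rme^{LT})\rceil$, which grows linearly with $T$, and choose $T$ so large that
\begin{equation}\label{T}
2C_1(1+a_*)^{k+1}\rme^{kLT/q}\leq\rme^{\gamma T}.
\end{equation}
From now on the constants may depend on $\sigma$, $q$, $T$, $\rho$ and the system, but not on $u$ or $\tau$. Let $N=\lfloor\tau/T\rfloor$. Since $|d\sigma_t(v)|\leq\rme^{L|t-t'|}|d\sigma_{t'}(v)|$ for all $t$, $t'$ and $v$, we have
\begin{equation}\label{compare}
C^{-1}\Gamma_N\leq\Id+W_{\tau,u}\leq C\,\Gamma_N.
\end{equation}

(i) Take $\rho$ satisfying (\ref{rho}) and $\sqrt k\,\rho\,\rme^{LT}\leq\varepsilon$. If $h$ is an $N$-chart, then $\|d(g_j\circ h)\|\leq1$ for all $j\leq N$. So its image has $\varrho_{\tau,u}$-diameter at most $\varepsilon$.

We build trees of charts whose roots are the $0$-charts fixed above. For a $p$-chart $h$ and an integer $j\in\{0,\ldots,a_*\}$, the children of $h$ with label $j$ are the $(p+1)$-charts given by Lemma \ref{step}(b) for $A=2^j$.

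Let $x\in\II$. We construct a branch $h_0,\ldots,h_N$ and points $y_p$ with $h_p(y_p)=x$. Start with any root whose image contains $x$. Given $h_p$ and $y_p$, put $H=(dh_p)_{y_p}$ and $B=(dg_{p+1})_x$. Let $j_p\geq0$ be the least integer with
$$\det(\Id+H^\top B^\top BH)^{1/2}\leq2^{j_p}.$$
By (\ref{dg}) we have $j_p\leq a_*$. By Lemma \ref{step}(b), some child $h_{p+1}$ with label $j_p$ has $x$ in its image.

We now bound the labels. The chart condition says that $\|\Gamma_p(x)^{1/2}H\|\leq1$, and this is equivalent to $HH^\top\leq\Gamma_p(x)^{-1}$. Since $\Gamma_{p+1}(x)=\Gamma_p(x)+B^\top B$, we get
\begin{align*}
\det(\Id+H^\top B^\top BH)&=\det(\Id+BHH^\top B^\top)\\
&\leq\det(\Id+B\,\Gamma_p(x)^{-1}B^\top)=\frac{\det\Gamma_{p+1}(x)}{\det\Gamma_p(x)}.
\end{align*}
The product over $p$ telescopes. With (\ref{compare}) and the minimality of $j_p$,
\begin{equation}\label{labels}
\prod_{p<N}2^{j_p}\leq2^N\det\Gamma_N(x)^{1/2}\leq C\,2^N\JC_{\tau,u}(x).
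\end{equation}

There are $(1+a_*)^N$ sequences of labels. By Lemma \ref{step}(b), the number of branches with a given sequence is at most
$$C\bigl(C_1\rme^{kLT/q}(1+a_*)^k\bigr)^N\prod_{p<N}2^{j_p}.$$
By (\ref{labels}), the points with $\JC_{\tau,u}(x)\leq A$ use only sequences for which the last product is at most $C2^NA$. By (\ref{T}), these points are covered by the images of at most $CA\rme^{\gamma TN}$ $N$-charts. This proves (i).

(ii) Fix any $\rho$ satisfying (\ref{rho}) and put $\varepsilon_0=\rho$. For $\varepsilon\leq\varepsilon_0$ and $p\leq N$, the map $g_p$ sends $B_{\tau,u}(x,\varepsilon)$ into the closed unit ball around $g_p(x)$. By repeated use of Lemma \ref{step}(a), $B_{\tau,u}(x,\varepsilon)$ is covered by the images of at most $C(C_1\rme^{kLT/q})^N\leq C\rme^{\gamma\tau}$ $N$-charts. For each such chart $h$, the area formula gives
$$\int_{h((0,1)^k)}(\det\Gamma_N)^{1/2}\leq\int_{(0,1)^k}\det\bigl(dh^\top(\Gamma_N\circ h)\,dh\bigr)^{1/2}\leq1.$$
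Together with (\ref{compare}), this proves (ii). \hspace*{\fill}$\Box$

\subsection{An Entropy Formula without Invariant Measures}

\begin{theorem}\label{pesin}
Let the system and the smooth map $\sigma$ be as at the beginning of this section, and let $u\in\UC$. For Lebesgue almost every $x\in\II$,
$$\lim_{\varepsilon\searrow0}\limsup_{\tau\to\infty}\frac1\tau\bigl|\ln\vol B_{\tau,u}(x,\varepsilon)+\ln\JC_{\tau,u}(x)\bigr|=0.$$
Moreover,
$$\limsup_{\tau\to\infty}\frac1\tau\ln\int_\II\JC_{\tau,u}(x)\,dx\ \leq\ \htop(K,u)\ \leq\ \limsup_{\tau\to\infty}\frac1\tau\ln\max_{x\in\II}\JC_{\tau,u}(x).$$
\end{theorem}

\begin{proof}
The upper bound for $\htop(K,u)$ follows from Theorem \ref{nonlinear}(i) with $A=\max\JC_{\tau,u}$. For the lower bound, we cover $\II$ by $\sep(K,\varrho_{\tau,u},\varepsilon)$ balls and apply Theorem \ref{nonlinear}(ii) to each of them.

For the first statement, fix $\gamma>0$ and $\varepsilon\leq\varepsilon_0$. Write $v_\tau(x)=\vol B_{\tau,u}(x,\varepsilon)$ and $\JC_\tau=\JC_{\tau,u}$. By Fubini's theorem and Theorem \ref{nonlinear}(ii),
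$$\int_\II v_\tau(x)\JC_\tau(x)\,dx=\int_\II\int_{B_{\tau,u}(y,\varepsilon)}\JC_\tau(x)\,dx\,dy\leq C\rme^{\gamma\tau}.$$
Hence the set $\{v_\tau\JC_\tau\geq\rme^{2\gamma\tau}\}$ has measure at most $C\rme^{-\gamma\tau}$.

Now let $E=\{v_\tau\JC_\tau\leq\rme^{-2\gamma\tau}\}$. Since $1\leq\JC_\tau\leq C\rme^{kL\tau}$, the set $E$ is the union of at most $C\tau$ sets $E_A=E\cap\{A/2<\JC_\tau\leq A\}$, where $A\geq1$ is a power of $2$. By Theorem \ref{nonlinear}(i), $E_A$ is covered by at most $CA\rme^{\gamma\tau}$ balls $B_{\tau,u}(x,\varepsilon)$ with $x\in E_A$. Each of them has measure at most $2\rme^{-2\gamma\tau}/A$. So $\vol E\leq C\tau\rme^{-\gamma\tau}$.

By the Borel--Cantelli lemma, almost every $x$ satisfies $|\ln(v_\tau(x)\JC_\tau(x))|\leq2\gamma\tau$ for all large integers $\tau$. The function $v_\tau$ is nonincreasing in $\tau$, the function $\JC_\tau$ is nondecreasing, and $\JC_{\tau+1}\leq C\JC_\tau$ for $\tau\geq1$. So the upper limit over real $\tau$ is also at most $2\gamma$. We use this for all rational $\gamma$ and all rational $\varepsilon\leq\varepsilon_0(\gamma)$. Since $v_\tau$ is monotone in $\varepsilon$, the statement follows.
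\end{proof}

\begin{remark}
Theorem \ref{nonlinear} identifies $\ln\JC_{\tau,u}(x)$ as the amount of information in a trajectory. By (i), every trajectory can be described with accuracy $\varepsilon$ by $\ln\JC_{\tau,u}(x)+\gamma\tau+O(\ln\tau)$ nats. By (ii), any $N$ balls of radius $\varepsilon$ cover a part of $\{\JC_{\tau,u}\geq A\}$ of measure at most $CN\rme^{\gamma\tau}/A$.

If $u$ is constant, $M$ is compact and $\sigma$ is a coordinate chart of $M$, then $\frac1\tau\ln\JC_{\tau,u}$ converges at Lyapunov regular points to the sum of the positive Lyapunov exponents. For a volume preserving flow, Theorem \ref{pesin} and the Brin--Katok theorem \cite{BK} then give Pesin's formula. In general no limit has to exist, and the theorem compares the two quantities at all large times.
\end{remark}

The construction of the charts is causal, so the control may be chosen separately on each branch. This gives a bound for the invariance entropy, under a robustness condition of the kind used in \cite{NEMM}.

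\begin{corollary}\label{feedback}
Let the system and $K=\sigma(\II)$ be as at the beginning of this section, and let $Q\subset M$ be compact. Assume that there are a compact set $K_0\supset K$ and $T_0>0$ such that each $z\in K_0$ has a control $u$ with $\phi_{t,u}(z)\in\inner Q$ for $t\in[0,T_0]$ and $\phi_{T_0,u}(z)\in\inner K_0$. Let $A_\tau$ be the supremum of $\JC_{\tau,u}(x)$ over the pairs $(x,u)$ such that $\phi_{t,u}(\sigma(x))\in Q$ for $t\in[0,\tau]$. Then
$$\hout(K,Q)\leq\limsup_{\tau\to\infty}\frac1\tau\ln A_\tau.$$
\end{corollary}

\begin{proof}
Given $\gamma>0$, choose $q$ and $T$ as in the proof of Theorem \ref{nonlinear}, with $T$ a multiple of $T_0$. By concatenation of controls, the assumption also holds with $T$ in place of $T_0$. By continuity and compactness there is $\delta>0$ such that every subset of $K_0$ of diameter at most $\delta$ has a single control that keeps it in $Q$ during $[0,T]$ and maps it into $K_0$ at time $T$. Take $\rho$ satisfying (\ref{rho}) and $\sqrt k\,\rho\leq\delta$.

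We build the trees so that each $p$-chart $h$ carries a control on $[0,pT]$, for which it is a $p$-chart, and which keeps the image of $\sigma\circ h$ in $Q$ and brings it into $K_0$. At time $pT$ this image has diameter at most $\sqrt k\,\rho$. So the control extends to $[0,(p+1)T]$ with the same properties. We form the children of $h$ with respect to the extended control and attach that control to them.

For $\tau=NT$, the estimate (\ref{labels}) holds along the branch of $x$, with $u$ the control attached to $h_N$. This control keeps $\sigma(x)$ in $Q$, so $\JC_{\tau,u}(x)\leq A_\tau$. The count of branches is unchanged. It shows that at most $CA_\tau\rme^{\gamma\tau}$ controls suffice to keep all points of $K$ in $Q$ during $[0,\tau]$. Since $\rinv$ is nondecreasing in $\tau$ and $\gamma$ is arbitrary, the result follows.
\end{proof}

\begin{remark}
For general systems the upper bound in Theorem \ref{pesin} can be strict. For a north-south flow on the circle with hyperbolic equilibria, $\JC_{\tau,u}$ grows exponentially at the source while the entropy is zero. For affine systems on Lie groups, the growth rate depends only on the left translated tangent space and is maximal on an open set of parameters. This is why Theorem \ref{main} gives an equality for the whole initial set.
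\end{remark}

\end{document}
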